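# The Cost of Maximum Likelihood under Randomized Response and Every Other Locally Private Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Response (RR) collects categorical data under $\epsilon$-local differential privacy. Its maximum likelihood estimate (MLE) has a closed form and has recently been recommended as a safe default. This paper asks how much accuracy that default can lose, and whether a different mechanism could prevent the loss. We determine the worst-case mean squared error of the MLE of RR up to constants. With $K$ categories and $\epsilon=\log K$, where RR is order-optimal, it is $\Theta(K)$ times that of plain linear inversion. No mechanism removes the loss. With $N$ users, the best guarantee of the form $R/N$ that any mechanism gives to its MLE has $R$ of order $1+K/e^\epsilon+(K^2/e^\epsilon)^{1/3}$, up to the cube root of a logarithm. Other estimators do not pay the last term, which dominates for $\sqrt K\ll e^\epsilon\ll K^2$.

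## 1 Introduction

In local differential privacy (LDP), each user randomizes their own value, and an analyst estimates the distribution of the values from the reports. The analyst therefore has to choose both a mechanism and an estimator. For $\epsilon\ge1$ and large $N$, the best pair has worst-case mean squared error (MSE) of order $(1+K/e^\epsilon)/N$ [KBR16, YB18]. A linear estimator satisfies this bound for every $N$ [ASZ19, Theorem 7].

Linear inversion (Inv) can return negative entries, so it is usually clipped and normalized (InvN) or projected onto the simplex (InvP). The MLE needs no such repair. It is defined for every mechanism and can be approximated by the Iterative Bayesian Update (IBU). Pinzón et al. [PEM+26] compute it exactly for RR. In their experiments it lies between InvN and InvP, and they recommend it as a default that stays close to the better of the two.

Our first objective is to find the guarantee behind this recommendation. It turns out to be weak when many categories are empty. The MLE gives those categories some mass because of noise, and it takes that mass from the frequent categories roughly in proportion to their frequencies. Many small errors then add up in one coordinate.

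Our second objective is to decide whether RR is to blame. An analyst committed to the MLE could design the mechanism for it. This helps, but a polynomial loss remains (Table 1).

| Mechanism | Estimator | $\sup_{N,\theta}N\cdot\mathrm{MSE}$ | Justification |
|---|---|---|---|
| RR | Inv or InvP | $\Theta(1)$ | [KBR16] |
| RR | MLE | $\Theta(K)$ | Theorem 1 |
| Any | MLE | $\Omega(K^{1/3})$ | Theorem 2 |
| Proposed | MLE | $O((K\log K)^{1/3})$ | Theorem 4 |

*Table 1: Worst-case error at $\epsilon=\log K$.*

Our contributions are the following.

1. We determine the worst-case error of the MLE of RR for all $K\geq 2$ and $\epsilon\ge1$.
2. We prove a lower bound for the MLE of every mechanism. For mechanisms that treat all categories alike, it persists as $N\to\infty$, up to logarithms.
3. We give a mechanism whose MLE matches the lower bound up to a factor $O((\log K)^{1/3})$.

## 2 Preliminaries

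### 2.1 Problem formulation

Throughout, $K\ge2$, $\epsilon\ge1$ and $A:=e^\epsilon$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\|\cdot\|$ is the Euclidean norm.

A mechanism $Q$ consists of distributions $Q_1,\dots,Q_K$ on a finite output set. It is $\epsilon$-LDP if $Q_i(y)\le A\,Q_j(y)$ for all $i,j,y$. We discard impossible outputs, so all entries are positive.

The users' values are drawn independently from some $\theta$ in the simplex $\Delta$. The reports $Y_1,\dots,Y_N$ are then independent with law $Q_\theta:=\sum_i\theta_iQ_i$. We write $\bar Q:=\frac1K\sum_iQ_i$, and $e_1$ for the point mass at category 1.

The MLE $\hat\theta$ maximizes $\sum_u\log Q_\theta(Y_u)$ over $\Delta$. All our bounds hold however ties are broken. With $\mathrm{MSE}_\theta(\hat\theta):=E_\theta\|\hat\theta-\theta\|^2$, define
$$R(Q):=\sup_{N\ge1}\,\sup_{\theta\in\Delta}N\,\mathrm{MSE}_\theta(\hat\theta),\qquad R_\infty(Q):=\liminf_{N\to\infty}\,\sup_{\theta\in\Delta}N\,\mathrm{MSE}_\theta(\hat\theta).$$
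Thus $R(Q)$ is the best constant in a guarantee $\mathrm{MSE}\le R/N$, and $R_\infty(Q)\le R(Q)$.

### 2.2 The RR mechanism

RR reports the true value with probability $p=Aq$ and each other value with probability $q=1/(K+A-1)$. Put $d:=p-q=1-Kq$. Equivalently, a user keeps their value with probability $d$ and otherwise draws a uniform one.

Let $\phi$ be the normalized histogram of the reports. Then $\hat\theta^{\rm Inv}_i=(\phi_i-q)/d$. Since projection onto $\Delta$ cannot increase the distance to $\theta$,
$$\mathrm{MSE}_\theta(\hat\theta^{\rm InvP})\le\mathrm{MSE}_\theta(\hat\theta^{\rm Inv})\le\frac1{Nd^2}\asymp\frac{1+K^2/A^2}{N}.\tag{1}$$

## 3 Estimators Based on Likelihood

For any mechanism, the MLE satisfies the optimality conditions for mixture weights [Lin83]:
$$\frac1N\sum_{u=1}^N\frac{Q_j(Y_u)}{Q_{\hat\theta}(Y_u)}\le1\quad\text{for all }j,\text{ with equality if }\hat\theta_j>0.\tag{2}$$
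For RR the MLE is unique and is given by [KBR16, PEM+26]
$$q+d\,\hat\theta_i=\max(q,c\,\phi_i),\tag{3}$$
where $c\in(0,1]$ makes the right-hand sides sum to 1.

Earlier theory for the MLE under LDP is mostly favorable. ElSalamouny and Palamidessi [EP25] prove consistency. Lopuhaä-Zwakenberg et al. [LLSL20] show that the MLE approaches the Bayes estimator under a continuous prior, which gives no weight to empty categories. Pinzón et al. prove consistency for RR, and derive rates for Inv and InvP.

There are also warnings. In the simulations of Kairouz et al. [KBR16], projection beats the MLE on skewed data. Wang et al. [WLL+20] observe that rescaling biases frequent values, and that an approximate MLE combines a rescaling with a shift, although they find it close to projection in practice. We know of no earlier worst-case rate for the MLE of RR, and of no lower bound specific to the MLE that covers all mechanisms.

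Outside privacy, Dalalyan and Sebbar [DS18] bound the risk of the MLE of mixture weights for densities bounded above and below. Constrained MLEs are known to be suboptimal in some other models [BM93, Cha14].

## 4 The Error of the MLE of RR

**Theorem 1.** *For RR,*
$$R_\infty\asymp R\asymp1+\frac{K^2}{A^2}+K\log\Big(1+\frac KA\Big).$$
*Moreover, $\mathrm{MSE}_{e_1}(\hat\theta)\ge(K-1)^2q/(8N)$ for every $N\ge1/q$.*

*Proof sketch.* By (3), the MLE is the projection of $c\,\hat\theta^{\rm Inv}$ onto $\Delta$, so its extra error is at most $1-c$. This shrinkage pays for the positive noise in the empty categories. At $e_1$, the whole payment comes from one coordinate. Section A of the Supplementary Material has the full proof. ∎

For example, take $A=K+1$ and $N\ge2K$. Then Inv and InvP have MSE at most $4/N$ for every $\theta$. If all users hold the same value, the MLE has MSE at least $(K-1)^2/(16KN)$.

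## 5 The Error of the MLE of Any Mechanism

### 5.1 Lower bounds

The relevant quantity is the multiplicative Bayes capacity $\mathrm{Cap}(Q):=\sum_y\max_jQ_j(y)$ from quantitative information flow [BCP09]. Accuracy at the uniform distribution requires a large capacity, while accuracy of the MLE at a point mass requires a small one. The first fact follows from a standard argument on the trace of the Fisher information (compare [BCO20]).

**Lemma 1.** *Let $Q$ be $\epsilon$-LDP and $T:=\sum_j\sum_y(Q_j-\bar Q)^2/\bar Q$. Then*
$$R_\infty(Q)\ge\frac{(K-1)^2}{T}\ge\frac K{4\,\mathrm{Cap}(Q)}\ge\frac14\max\Big(1,\frac KA\Big).$$

*Proof.* At the uniform distribution, the Fisher information $I$ acts on the $(K-1)$-dimensional space of vectors with sum zero and has trace $T$. If $I$ is singular, two distributions give the same law of reports, and $R_\infty=\infty$. Otherwise $\sqrt N(\hat\theta-\theta)$ converges in law to $\mathcal N(0,I^{-1})$. Fatou's lemma gives $R_\infty\ge\operatorname{tr}I^{-1}\ge(K-1)^2/T$.

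Finally, $T\le\sum_y\sum_jQ_j^2/\bar Q\le K\,\mathrm{Cap}(Q)$ and $\mathrm{Cap}(Q)\le\min(K,A)$. ∎

**Theorem 2.** *Every $\epsilon$-LDP mechanism satisfies $R(Q)\ge\frac1{11}(K^2/A)^{1/3}$.*

*Proof.* Write $R=R(Q)$ and let $\ell(y):=\max_jQ_j(y)/Q_1(y)\in[1,A]$. Keeping one term of the sum in (2) gives
$$Q_{\hat\theta}(Y_u)\ge\frac1N\max_jQ_j(Y_u),$$
a bound familiar from Gaussian mixtures [JZ09]. Multiplying (2) for $j=1$ by $\hat\theta_1$, we obtain
$$\hat\theta_1=\frac1N\sum_u\frac{\hat\theta_1Q_1(Y_u)}{Q_{\hat\theta}(Y_u)}\le\frac1N\sum_u\min\Big(1,\frac N{\ell(Y_u)}\Big).$$
Now let $\theta=e_1$ and $Y\sim Q_1$. Taking expectations, for every $N$,
$$\tfrac12\Pr(\ell(Y)\ge2N)\le E(1-\hat\theta_1)\le\sqrt{R/N}.$$
For $t\ge2$, the choice $N=\lfloor t/2\rfloor\ge t/4$ gives $\Pr(\ell(Y)\ge t)\le4\sqrt{R/t}$. This also holds for $0<t<2$, because $R\ge1/4$. By Lemma 1,
$$\frac K{4R}\le\mathrm{Cap}(Q)=E\,\ell(Y)=\int_0^A\Pr(\ell(Y)\ge t)\,dt\le8\sqrt{RA}.$$
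Hence $R^3\ge K^2/(1024A)$. ∎

This proof uses small samples, with $N\le A/2$, so one may hope that the loss disappears with more data. For the usual mechanisms it does not.

Call $Q$ *symmetric* if, for every permutation $\sigma$ of the categories, there is a permutation $\sigma'$ of the outputs with $Q_{\sigma(i)}(\sigma'(y))=Q_i(y)$. This covers RR, subset selection, unary encodings, and local hashing with a uniformly random hash function.

**Theorem 3.** *Every symmetric $\epsilon$-LDP mechanism satisfies $R_\infty(Q)\gtrsim\epsilon^{-4/3}(K^2/A)^{1/3}$.*

*Proof sketch.* We use a distribution with one frequent category, many rare ones and many empty ones. Up to logarithms, the MLE puts mass at least $K/\sqrt{AN}$ on the empty categories. For a suitable weight of the rare categories, a fraction at least about $1/R_\infty$ of this mass comes from the frequent one. Section B has the full proof. ∎

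### 5.2 A mechanism designed for the MLE

We use a variant of the block Hadamard response of Acharya, Sun and Zhang [ASZ19]. Their blocks have size about $1+K/A$, which suits linear estimators. The MLE can need much larger blocks.

Split the categories into $B=\lceil K/k\rceil$ nonempty blocks of size at most $k$. Write a category as $(b,r)$, where $b$ is its block and $r$ its position. Let $m\le2k$ be the least power of two exceeding $k$. Let $H_1,\dots,H_k$ be distinct nonconstant rows of the Sylvester–Hadamard matrix of order $m$. For parameters with $Bq+d=1$, define
$$Q_{(b,r)}(b',y):=\frac{q+d\,\mathbf 1\{b'=b\}\,(1+H_r(y)/3)}{m},\qquad b'\le B,\ y\le m.\tag{4}$$
This is $\epsilon$-LDP if $d/q=3(A-1)/4$, since all entries then lie in $[q/m,Aq/m]$. It is also $\epsilon$-LDP if $B=1$ and $q=0$, since all ratios are then at most 2.

**Theorem 4.** *Let $M:=K^2/A$. Some $\epsilon$-LDP mechanism of the form (4) satisfies*
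$$R(Q)\lesssim1+\frac KA+\big(M\log(2+M)\big)^{1/3}.$$

*Proof sketch.* Estimation within the blocks costs $k/N$. The total shrinkage has one contribution per block, of order $\sqrt{\log(2k)/(AN)}$. This gives $R\lesssim k+M\log(2k)/k^2$, which we optimize over $k$. Section C has the full proof. ∎

## 6 Theoretical Comparison

Lemma 1 and Theorems 2 and 4 give, with the infimum over all $\epsilon$-LDP mechanisms,
$$1+\frac KA+\Big(\frac{K^2}A\Big)^{1/3}\ \lesssim\ \inf_QR(Q)\ \lesssim\ 1+\frac KA+\Big(\frac{K^2}A\log\Big(2+\frac{K^2}A\Big)\Big)^{1/3}.$$

**With RR.** The MLE matches the guarantee (1), up to constants, exactly when $A\lesssim\sqrt{K/\log K}$ or $A\gtrsim K^2$. The loss reaches a factor of order $K$ at $A\asymp K$.

**With the best mechanism.** The MLE attains the optimal order $1+K/A$ in those same two ranges. No mechanism lets it do so when $\sqrt K\ll A\ll K^2$. At $A\asymp K$, the unavoidable loss is $K^{1/3}$ up to the logarithmic factor.

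## 7 Conclusion

For worst-case squared error, the MLE is not a safe default when $\epsilon$ is between about $\frac12\log K$ and $2\log K$. With RR, projection has a better guarantee there and the same $O(K\log K)$ cost. An analyst who requires the MLE can reduce the loss by changing the mechanism, but cannot eliminate it.

Two gaps remain. Our bounds on $\inf_QR(Q)$ differ by a factor of up to $(\log K)^{1/3}$. Also, for mechanisms without symmetry, the cube-root bound is proved for $R$ only, and we do not know whether it holds for $R_\infty$.

# Supplementary Material

## A Proof of Theorem 1

### A.1 Upper bound

By (3), $\hat\theta_i=(c\,\hat\theta_i^{\rm Inv}-(1-c)q/d)_+$. These entries sum to 1, so $\hat\theta$ is the Euclidean projection of $c\,\hat\theta^{\rm Inv}$ onto $\Delta$. Therefore
$$\|\hat\theta-\theta\|\le\|c\,\hat\theta^{\rm Inv}-\theta\|\le\|\hat\theta^{\rm Inv}-\theta\|+(1-c).$$
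Let $L:=\log(1+K/A)$. By (1), it suffices to show that $N\,E(1-c)^2\lesssim d^{-2}+KL$.

Let $\psi_i\le\phi_i$ be the fraction of users who drew a uniform value and obtained $i$. Then $N\psi_i\sim\mathrm{Bin}(N,q)$ for every $\theta$. Put $w:=1/c-1\ge1-c$. Summing (3) and dividing by $c$ gives
$$w=\sum_i\big((1+w)q-\phi_i\big)_+\le\sum_i\big((1+w)q-\psi_i\big)_+.$$
Since $1-Kq=d$, this says that $dw\le F(w)$, where
$$F(u):=Kq-\sum_i\min\big(\psi_i,(1+u)q\big).$$
The function $F$ is nonincreasing, so $w\le\max(u,F(u)/d)$ for every $u\ge0$. One user changes $F(u)$ by at most $1/N$, so $\operatorname{Var}F(u)\le1/N$ by the Efron–Stein inequality. Thus
$$E(1-c)^2\le u^2+\frac{1/N+(EF(u))^2}{d^2},\qquad EF(u)=K\,E(\psi_1-q-uq)_+.\tag{5}$$

If $A\ge K$, take $u=0$. Then $d\gtrsim1$ and $N(EF(0))^2\le K^2q\lesssim KL$, as required.

If $A<K$, take $u=2\sqrt{L/(Nq)}$, so that $Nu^2\lesssim KL$. When $u\ge1$ we are done, since $1-c\le u$. Otherwise set $t=Nu/2\le N$. Using $x_+\le e^{tx}/t$ and $Ee^{t(\psi_1-q)}\le e^{qt^2/N}$, we get
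$$EF(u)\le\frac{2K}{Nu}\,e^{-Nqu^2/4}\le\frac{2A}{Nu}.$$
Since $d=(A-1)q$ and $L\ge\log2$, it follows that $EF(u)/d\lesssim1/(Nqu)\lesssim u$. Now (5) gives the claim.

### A.2 Lower bound

For RR, $T=K(K-1)d^2$. Lemma 1 gives $R_\infty\ge1/(2d^2)\asymp1+K^2/A^2$.

Now let $\theta=e_1$ and $V:=1-\hat\theta_1$, and put $\zeta_j:=\phi_j-\phi_1/A$ for $j\ge2$. If $\hat\theta_1>0$, then (3) implies
$$\phi_1(q+d\hat\theta_j)\ge\phi_j(q+d\hat\theta_1)\ge p\,\phi_j(1-V).$$
The inequality between the outer terms is trivial if $\hat\theta_1=0$. Dividing it by $p$ gives $\zeta_j\le\phi_1\hat\theta_j+V\phi_j$. Hence, for every $J\subseteq\{2,\dots,K\}$,
$$\sum_{j\in J}\zeta_j\le V\Big(\phi_1+\sum_{j\in J}\phi_j\Big).\tag{6}$$

In particular, $V\ge\sum_j(\zeta_j)_+$. We have $E(\zeta_j\mid\phi_j)=(\phi_j-q)/(1-q)$. By [BK13], $E|\phi_j-q|\ge\sqrt{q(1-q)/(2N)}$ whenever $1/N\le q\le1-1/N$, which holds for $N\ge1/q$. Jensen's inequality gives $E(\zeta_j)_+\ge\sqrt{q/(8N)}$, so
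$$\mathrm{MSE}_{e_1}(\hat\theta)\ge(EV)^2\ge\frac{(K-1)^2q}{8N}.$$
If $K-1<8A$, this already yields $R_\infty\gtrsim K^2/A\ge KL$.

Suppose that $K-1\ge8A$. The $\zeta_j$ are centered, with covariances $q(\delta_{jl}+1/A)/N$. So $(\sqrt{N/q}\,\zeta_j)_j$ converges in law to $(g_j+g_1/\sqrt A)_j$, where $g_1,\dots,g_K$ are independent standard Gaussians.

Choose $z$ with $(K-1)\Pr(g_2>z)=2A$. Gaussian tail estimates give $z>0$ and $z^2\gtrsim L$. The number of $j\ge2$ with $g_j>z$ is binomial, with median at least $\lfloor2A\rfloor\ge n:=\lceil A\rceil$. Independently, $g_1\ge0$ with probability $1/2$.

Thus, with limiting probability at least $1/4$, some set $J$ of size $n$ has $\zeta_j>z\sqrt{q/N}$ for all $j\in J$. With probability tending to 1, all sets of this size satisfy $\phi_1+\sum_J\phi_j\le3nq$. When both events hold, (6) gives $V\ge z/(3\sqrt{Nq})$. Therefore $R_\infty\ge z^2/(36q)\gtrsim KL$. ∎

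## B Proof of Theorem 3

Write $\rho:=R_\infty(Q)$ and $L:=\log(8A)\asymp\epsilon$. We may assume that $\rho\le K$. Since $\rho\ge1/4$, we may also assume that $A\le K^2$ and that $K$ exceeds a large constant.

### B.1 Choice of the distribution

Define
$$\Phi(\eta):=\sum_y\frac{Q_1(Q_2-Q_3)^2}{(Q_1+\eta\bar Q)^2},\qquad\text{so that}\qquad\int_0^1\Phi(\eta)\,d\eta=\sum_y\frac{(Q_2-Q_3)^2}{Q_1+\bar Q}.$$
By symmetry, the index 1 can be replaced by any index other than 2 and 3. Averaging over these indices, Jensen's inequality and Lemma 1 give
$$\int_0^1\Phi\ge\frac13\sum_y\frac{(Q_2-Q_3)^2}{\bar Q}=\frac{2T}{3(K-1)}\ge\frac K{2\rho}.$$
Privacy gives $\Phi\le\sum_y(Q_2-Q_3)^2/Q_1\le2A$. So the interval $[0,1/(8A)]$ contributes at most $1/4\le K/(4\rho)$ to the integral. The remaining interval has measure $L$ under $d\eta/\eta$. Hence some $\eta\in(0,1]$ satisfies, with $t:=\eta/K$,
$$t\,\Phi(\eta)\ge\frac1{4\rho L}.\tag{7}$$

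For $S\subseteq\{2,\dots,K\}$ let $D_S:=Q_1+t\sum_{i\in S}Q_i$. Then
$$Q_1\le D_S\le Q_1+\eta\bar Q\le2A\,Q_1.\tag{8}$$
For distinct $j,j'\notin S\cup\{1\}$, the sum $a_s:=\sum_y(Q_j-Q_{j'})^2/D_S$ depends only on $s=|S|$. By (8), these positive numbers are within a factor $2K^2$ of one another. As $K$ is large, some $s\in[K/4,K/3]$ therefore has $a_{s-1}\le2a_s$.

Fix $S$ of this size, and let $Z$ be the complement of $S\cup\{1\}$, so that $|Z|\ge s$. Our distribution is
$$\theta:=(e_1+t\mathbf 1_S)/\omega,\qquad\omega:=1+st\in[1,4/3].$$

### B.2 The information matrix

Let $G_{il}:=\sum_yQ_iQ_l/Q_\theta$, and let $u_S,u_Z$ be the uniform distributions on $S$ and $Z$. The matrix $G$ is invariant under permutations within $S$ and within $Z$. For $i\in S$ and distinct $j,j'\in Z$, put
$$\alpha:=G_{jj}-G_{jj'},\qquad\beta:=(u_Z-u_S)^\top G(u_Z-u_S),\qquad\Gamma:=G_{1j}-G_{1i}.$$

**Lemma 2.** *We have $0<\alpha\le2A$, $\ \Gamma\ge1/(8\rho L)$ and $\beta\le16L\alpha/s$.*

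*Proof.* The first claim follows from $\alpha=\omega a_s/2$ and $0<a_s\le2A$.

For the second, let $S'$ be $S$ with $i$ replaced by $j$. Average $\Gamma=\omega\sum_yQ_1(Q_j-Q_i)/D_S$ with its image under the exchange of $i$ and $j$. By (8),
$$\Gamma=\frac{\omega t}2\sum_y\frac{Q_1(Q_j-Q_i)^2}{D_SD_{S'}}\ge\frac{t\,\Phi(\eta)}2,$$
and (7) applies.

For the third, pair the elements $i_1,\dots,i_s$ of $S$ with distinct $j_1,\dots,j_s\in Z$, and let $\delta_l:=Q_{j_l}-Q_{i_l}$. The vector $u_Z$ is the average of the uniform distributions on the $s$-subsets of $Z$. Convexity and symmetry therefore give $\beta\le\omega s^{-2}\sum_y(\sum_l\delta_l)^2/D_S$.

Now exchange the members of each pair independently with probability $1/2$. This gives a random set $\tilde S$ and a sum $X=\sum_l\pm\delta_l$ with independent signs. By symmetry,
$$\beta\le\frac\omega{s^2}\sum_yE\big[X^2/D_{\tilde S}\big].$$
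Fix $y$ with $v:=\sum_l\delta_l(y)^2>0$. The sub-Gaussian bound for random signs gives $Ee^{X^2/(4v)}\le\sqrt2$. Reweight the law of the signs in proportion to $1/D_{\tilde S}(y)$. By (8), the new law has density at most $2A$. Jensen's inequality under this law yields
$$E\big[X^2/D_{\tilde S}\big]\le4v\log(2\sqrt2A)\,E\big[1/D_{\tilde S}\big].$$
Removing from $\tilde S$ its member of pair $l$ shows that $\sum_y\delta_l^2/D_{\tilde S}\le a_{s-1}\le2a_s$. Hence $\beta\le8L\omega a_s/s=16L\alpha/s$. ∎

### B.3 The bias of the frequent category

The model has finitely many outputs and positive probabilities. Its information is nonsingular because $\rho<\infty$. The limit theorem for the MLE on the boundary [SL87] then states that $\sqrt N(\hat\theta-\theta)$ converges in law to
$$h:=\arg\min\Big\{\tfrac12x^\top Gx-\xi^\top x:\ \textstyle\sum_ix_i=0,\ x_j\ge0\text{ for }j\in Z\Big\},$$
where $\xi\sim\mathcal N(0,G-\mathbf 1\mathbf 1^\top)$. By Fatou's lemma, $E\|h\|^2\le\rho$.

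The optimality conditions read $Gh=\xi+\mu+\kappa\mathbf 1$, where $\mu\ge0$ is supported on $Z$. Since $G\theta=\mathbf 1$ and $\theta^\top\xi=0$ almost surely, multiplying by $\theta^\top$ shows that $\kappa=0$.

Let $\bar h:=Eh$ and $V:=\sum_{j\in Z}\bar h_j$. By symmetry, for some $\bar\mu\ge0$,
$$\bar h=V(u_Z-u_S)+\bar h_1(e_1-u_S),\qquad G\bar h=E\mu=\bar\mu\,\mathbf 1_Z.$$
Thus $(u_Z-u_S)^\top G\bar h=\bar\mu$ and $\bar h^\top G\bar h=V\bar\mu$. The Cauchy–Schwarz inequality gives $\bar\mu\le\beta V$.

Subtracting rows $j,j'\in Z$ of $Gh=\xi+\mu$, we obtain
$$\xi_j-\xi_{j'}=\alpha(h_j-h_{j'})-\mu_j+\mu_{j'}\le\alpha h_j+\mu_{j'}.$$
The left side is $\mathcal N(0,2\alpha)$ and the right side is nonnegative. Taking expected positive parts and using Lemma 2,
$$\sqrt{\alpha/\pi}\le V\big(\alpha/|Z|+\beta\big)\lesssim VL\alpha/K,\qquad\text{so}\qquad V\gtrsim\frac K{L\sqrt A}.$$

Finally, row 1 of $G\bar h=\bar\mu\mathbf 1_Z$ reads $V\Gamma+\bar h_1(G_{11}-G_{1i})=0$. All entries of that row lie in $[0,4/3]$, because $Q_1/Q_\theta\le\omega$. Therefore
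$$\sqrt\rho\ge|\bar h_1|\ge\tfrac34V\Gamma\gtrsim\frac K{\rho L^2\sqrt A},$$
which gives $\rho^3\gtrsim K^2/(L^4A)$. ∎

## C Proof of Theorem 4

Here $q$ and $d$ are the parameters of (4), and $L:=\log(2k)$. Under the uniform distribution $U$ on $\{1,\dots,m\}$, the $H_r$ are orthonormal and have mean zero. We write $P[f]$ for the mean of $f$ under $P$.

For $w$ in $W:=\{w\ge0:\sum_rw_r\le1\}$, let $f_w:=1+\frac13\sum_rw_rH_r\in[2/3,4/3]$. Then
$$Q_\theta(b,y)=\frac{\pi_bf_{w_b}(y)}m,\qquad\pi_b:=q+d\sum_r\theta_{br},\qquad w_{br}:=\frac{d\,\theta_{br}}{\pi_b}.$$
Note that $\sum_rw_{br}=1-q/\pi_b$. Define $\hat\pi_b$ and $\hat w_b$ from $\hat\theta$ in the same way.

Let $\phi_b$ be the fraction of reports in block $b$. Let $P_b:=f_{w_b}U$ be the law of $y$ in that block, and $\hat P_b$ its empirical law. If $\phi_b=0$, set $\hat P_b:=P_b$. The noise in block $b$ is measured by
$$x_b:=\sup_{w\in W,\,r}\Big|(\hat P_b-P_b)\Big[\frac{H_r}{3f_w}\Big]\Big|\le1,\qquad\chi_b^2:=m\sum_y\big(\hat P_b(y)-P_b(y)\big)^2,$$
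and by $z_b:=|\phi_b/\pi_b-1|+x_b$.

### C.1 One block

**Lemma 3.** *$E\chi_b^2\lesssim k/(N\pi_b)$ and $Ez_b^2\lesssim L/(N\pi_b)$.*

*Proof.* Condition on the block containing $n\ge1$ reports. Then $E\chi_b^2\le m/n$.

Fix $r$ and write $H_r/(3f_w)=H_r/3+H_r\,g(\sum_sw_sH_s)$. Here $g(t)=1/(3+t)-1/3$ vanishes at 0 and is $\frac14$-Lipschitz on $[-1,1]$. Symmetrize with random signs $\tau_u$, which absorb the factors $H_r=\pm1$. The contraction inequality [LT91, Theorem 4.12] bounds the expected supremum over $w$ by a constant times
$$n^{-1/2}+E\max_s\Big|\frac1n\sum_u\tau_uH_s(y_u)\Big|\lesssim\sqrt{L/n}.$$
By McDiarmid's inequality, the supremum exceeds its mean by $t$ with probability at most $e^{-2nt^2}$. A union bound over $r$ gives $Ex_b^2\lesssim L/n$.

To finish, use $E[\mathbf 1\{n\ge1\}/n]\le2/(N\pi_b)$ for $n\sim\mathrm{Bin}(N,\pi_b)$, and $E(\phi_b/\pi_b-1)^2\le1/(N\pi_b)$. ∎

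The next lemma is deterministic, and its constants do not depend on the block size. We omit the index $b$.

**Lemma 4.** *Let $\hat w\in W$, $\gamma_r:=\hat P[H_r/(3f_{\hat w})]$ and $\kappa:=\max_r\gamma_r$. Suppose that $\gamma_r=\kappa$ whenever $\hat w_r>0$. Put $h:=\hat w-w$ and $\sigma:=\sum_rh_r$. Then:*

*(a) $|\kappa|\le4x$ if $\kappa\sigma\ge0$;*

*(b) $|\kappa|\le8x+|\sigma|/3$;*

*(c) $\|h\|^2\lesssim\chi^2+|\kappa\sigma|$.*

*Proof.* Let $\xi_r:=(\hat P-P)[H_r/(3f_{\hat w})]$, so that $|\xi_r|\le x$. Let $\mu_r:=\kappa-\gamma_r\ge0$. The matrix $G_{rs}:=U[H_rH_s/(9f_{\hat w})]$ has eigenvalues in $[1/12,1/6]$. Since $U[H_r]=0$,
$$P\Big[\frac{H_r}{3f_{\hat w}}\Big]=U\Big[\frac{H_r(f_w-f_{\hat w})}{3f_{\hat w}}\Big]=-(Gh)_r.$$
Therefore
$$Gh=\xi+\mu-\kappa\mathbf 1.\tag{9}$$
If $\mu_r>0$, then $\hat w_r=0$ and $h_r\le0$. So $\mu_rh_r\le0$ for all $r$. Outside the nonempty set $J:=\{r:\mu_r\le x\}$, we even have $(\xi_r+\mu_r)h_r\le0$. Multiplying (9) by $h$ gives
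$$\|h\|^2/12\le x\sqrt{|J|}\,\|h\|+(-\kappa\sigma)_+.$$
Hence $\|h\|/\sqrt{|J|}\le12x+\sqrt{12(-\kappa\sigma)_+}$. Averaging (9) over $J$,
$$|\kappa|\le2x+\frac{\|h\|}{6\sqrt{|J|}}\le4x+\sqrt{(-\kappa\sigma)_+/3}.$$
This proves (a). Part (b) follows from $\sqrt{|\kappa\sigma|/3}\le|\kappa|/2+|\sigma|/6$.

For (c), the Cauchy–Schwarz inequality gives $\xi^\top h=(\hat P-P)[(f_{\hat w}-f_w)/f_{\hat w}]\le\chi\|h\|/2$. Then (9) implies $\|h\|^2/12\le\chi\|h\|/2+|\kappa\sigma|$. ∎

### C.2 Combining the blocks

**Optimality conditions.** In the variables $\nu=d\theta$, the MLE maximizes
$$\sum_b\phi_b\,\hat P_b\Big[\log\Big(q+\sum_r\nu_{br}(1+H_r/3)\Big)\Big]$$
subject to $\nu\ge0$ and $\sum\nu_{br}=d$. With $\gamma_b$ as in Lemma 4, the partial derivative in $\nu_{br}$ at the MLE is
$$\frac{\phi_b}{\hat\pi_b}\big(1-\hat w_b^\top\gamma_b+\gamma_{br}\big).$$
For some $\lambda>0$, every derivative is at most $\lambda$, with equality where $\hat\theta_{br}>0$. Hence each $\hat w_b$ satisfies the hypothesis of Lemma 4. This includes blocks with $\phi_b=0$, where $\hat w_b=0$. Maximizing over $r$ gives
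$$\lambda\hat\pi_b\ge\phi_b\big(1+\kappa_bq/\hat\pi_b\big),\quad\text{with equality if }\hat\pi_b>q.\tag{10}$$

**Bounded $A$.** Let $A_0$ be an absolute constant, fixed below. If $A\le A_0$, take $k=K$, $B=1$ and $q=0$. Then $h=\hat\theta-\theta$ and $\sigma=0$. Lemmas 3 and 4(c) give $R\lesssim K\lesssim K/A$.

From now on, $A>A_0$ and $d/q=3(A-1)/4$, so that $q\le3/A$. We assume that $Bq\le\delta$ for a small absolute constant $\delta\le1/6$, and verify this when choosing $k$.

**The multiplier.** Since $|\kappa_b|\le1/2$, (10) gives $\phi_b\le2\lambda\hat\pi_b$. It follows that $\lambda\hat\pi_b-\phi_b\ge-2\lambda q|\kappa_b|$.

In the other direction, $\lambda\hat\pi_b-\phi_b\le2\lambda q|\kappa_b|$ if $\hat\pi_b>q$. If $\hat\pi_b=q$, then $\pi_b\ge q$ gives $\lambda\hat\pi_b-\phi_b\le q(\lambda-1)+q(1-\phi_b/\pi_b)$. Summing over the blocks,
$$|\lambda-1|\le q\sum_b\Big(2\lambda|\kappa_b|+|\lambda-1|+(1-\phi_b/\pi_b)_+\Big).\tag{11}$$
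The right side is at most $\delta(2+2|\lambda-1|)$, so $|\lambda-1|\le1/2$.

Next, $\sigma_b=q/\pi_b-q/\hat\pi_b$ has the sign of $\hat\pi_b-\pi_b$. Lemma 4(a) and (10) give two cases.

- If $\hat\pi_b>\pi_b$, then $\kappa_b\le4x_b$ and $\lambda\hat\pi_b\le\phi_b(1+4x_b)$.
- If $\hat\pi_b\le\pi_b$, then $\kappa_b\ge-4x_b$ and $\lambda\hat\pi_b\ge\phi_b(1-4x_b)$.

In both cases $|\hat\pi_b/\pi_b-1|\lesssim z_b+|\lambda-1|$, because $x_b\le1$. Also $|\sigma_b|\le|\hat\pi_b/\pi_b-1|$. With Lemma 4(b), we obtain
$$|\hat\pi_b/\pi_b-1|+|\sigma_b|+|\kappa_b|\lesssim z_b+|\lambda-1|.\tag{12}$$
Substituting in (11) gives $|\lambda-1|\le C\delta|\lambda-1|+Cq\sum_bz_b$, where $C$ does not depend on $\delta$. Fix $\delta\le1/(2C)$. Then $|\lambda-1|\lesssim q\sum_bz_b$. Minkowski's inequality, Lemma 3 and $\pi_b\ge q$ yield
$$E(\lambda-1)^2\lesssim B^2qL/N.\tag{13}$$

**The error.** We have $d(\hat\theta_b-\theta_b)=\pi_bh_b+(\hat\pi_b-\pi_b)\hat w_b$, with $\|\hat w_b\|\le1$ and $d\ge5/6$. By Lemma 4(c) and (12),
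$$\|\hat\theta-\theta\|^2\lesssim\sum_b\pi_b^2\big(\chi_b^2+z_b^2+(\lambda-1)^2\big).$$
Take expectations, and use Lemma 3, (13), $\sum_b\pi_b=1$ and $B\le K/k+1$. For every $N$ and $\theta$,
$$N\,\mathrm{MSE}_\theta(\hat\theta)\lesssim k+B^2qL\lesssim k+\frac{M\log(2k)}{k^2}.$$

**The block size.** Set $A_0:=6/\delta$ and
$$k:=\Big\lceil A_0K/A+\big(M\log(2+M)\big)^{1/3}\Big\rceil.$$
Then $Bq\le3K/(kA)+3/A\le\delta$, as assumed. Moreover $k\lesssim1+M$, so $M\log(2k)\lesssim M\log(2+M)\le k^3$. Hence $R(Q)\lesssim k$, which proves the theorem. ∎
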